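# Super-Root-$n$ Accuracy of Stable KDE Points

Claude

*Autonomous unpublished manuscript*

### Gaussian Kernels with Shrinking Bandwidth on $\mathbb R^d$, with Applications to Variational Inference, Outbedding & Tempering

**Abstract.** KDE points are the equilibria of the probability flow ODE when the unknown density is replaced by a kernel density estimate. Experiments suggest that they converge faster than independent samples. We prove this for linearly stable equilibria of $J$ particles with a Gaussian kernel of bandwidth $h=J^{-a}$, $a>0$ small. The target is any smooth dissipative density on $\mathbb R^d$ with controlled derivatives, for instance any finite Gaussian mixture. The integration error for smooth functions is $O(J^{-1+\varepsilon}h^{-d-1})$, and the Kullback–Leibler divergence is $O(J^{-1+\varepsilon}h^{-d-2})$. As $a\to0$, both exponents approach the best possible value $-1$. For almost every initial configuration, the limit of the flow is stable if it exists. For such targets that are also analytic, we give a reweighted and tempered flow that always converges. From almost every initial configuration, its limit yields a positive cubature rule with error $O(J^{-2+\varepsilon}h^{-4d-2})$.

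**Keywords.** sampling • kernel density estimation • super-root-$n$ convergence • variational inference • linear stability

**2010 Mathematics Subject Classification.** 65C05 • 65D32 • 62G05 • 37C75

## 1 Introduction

Computing expectations under a density $\rho=e^{-V}$ on $\mathbb R^d$ whose normalizing constant is unknown is a basic task of Bayesian inference. With $J$ independent samples the error has order $J^{-1/2}$. Deterministic particle flows aim to do better by letting the samples repel one another. One of the simplest is

$$
\dot X_j=v(X_j),\qquad v=\nabla\log\frac{\rho}{\hat\rho},\qquad \hat\rho=\frac1J\sum_{j=1}^J\kappa^h(\,\cdot-X_j), \tag{1.1}
$$

where $\kappa^h$ is the density of $\mathcal N(0,h^2I)$.

Klebanov (2024) named the equilibria of (1.1) *KDE points*. Assuming that the flow converges, he argued that their KDE $\hat\rho$ approximates $\rho$, and that the points themselves represent a deconvolved density $\check\rho^h$ with $\check\rho^h*\kappa^h\approx\rho$. He observed a super-root-$n$ rate numerically. Both the rate and the convergence of the flow were left as open problems.

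There are three obstacles to a proof. The flow comes with no known Lyapunov function. It has very poor equilibria, such as all particles sitting at one mode. Finally, the tails always contain too few particles for $\hat\rho$ to be a reliable estimate there.

We show that linear stability is enough to overcome them. Throughout, the dimension is fixed, $\rho$ satisfies the smoothness and dissipativity conditions of Assumption 3.1, and $h=J^{-a}$.

**(A) Stable KDE points converge at rate almost $1/J$ when $a$ is small.**

- Their integration error for smooth functions is $O(J^{-1+(d+1)a+\varepsilon})$. This is super-root-$n$ whenever $a<1/(2d+2)$.
- Their KDE satisfies $D_{\rm KL}(\hat\rho\|\rho)=O(J^{-1+(d+2)a+\varepsilon})$.
- These bounds hold for every stable equilibrium (Theorem 5.2). We assume no log-concavity, no closeness to the target and no regular spacing of the points.
- No configuration beats $1/J$ by more than a power of $\log J$ (Proposition 6.2).

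**(B) A reweighted flow converges and reaches rate almost $1/J^2$ when $a$ is small.**

- The modification uses only the unnormalized target and its gradient.
- If $V$ is analytic, every trajectory converges. For almost every initial configuration, the limit yields a positive cubature rule with error $O(J^{-2+(4d+2)a+\varepsilon})$ for smooth functions (Theorem 7.2).

Result (A) proves the super-root-$n$ claim for shrinking bandwidths, under the convergence assumption with which it was made. For smooth integrands, a fixed bandwidth does not suffice (Remark 6.3). We do not prove that (1.1) itself converges, or that it has a stable equilibrium.

The argument has three steps. Stability bounds the average over the particles of the positive part of $\operatorname{div}v$ by roughly $1/J$. A local energy inequality bounds the *square* of the particle-scale fluctuations by this average. Stationarity then shows that the error seen by a smooth integrand is quadratic in those fluctuations.

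Section 2 discusses earlier work and Section 3 fixes notation. Section 4 studies the equilibria and their linearization, and Section 5 states the main theorems. Section 6 treats applications and optimality, Section 7 the tempered flows, and Section 8 open problems. The longer proofs are in Appendix A.

## 2 Related Work

The dynamics (1.1) goes back to the diffusion velocity method of Degond and Mustieles (1990). It was used for Bayesian inference by Liu et al. (2019). For Gaussian kernels it is also the particle dynamics behind the drifting models of Deng et al. (2026). Agazzi et al. (2026) and Stéphanovitch and Aamari (2026) analyze population versions of such flows.

The closest finite-particle result is due to Balasubramanian (2026). It adapts the entropy method by which Banerjee et al. (2025) obtained the rate $J^{-1/2}$ for Stein variational gradient descent. It bounds the time-averaged Fisher information along (1.1), assuming control of reciprocal KDEs and of derivatives of the velocity along the trajectory. A quadrature term of order $h^2$ limits the resulting root rate to $J^{-1/(d+4)}$. Our bounds concern equilibria instead of time averages. They need neither assumption and have no $h^2$ term. The idea of summing the Stein divergence of the velocity over the particles comes from these two papers.

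Rates close to $1/J$ are known for *global* minimizers of kernel discrepancies (Xu et al., 2022) and of the Kullback–Leibler divergence over Gaussian mixtures (Huix et al., 2024). Chen et al. (2025) show that stationary points of the maximum mean discrepancy (MMD) integrate a fixed RKHS function with error $o(\mathrm{MMD})$, provided the MMD tends to zero. The last step of our argument is a quantitative effect of the same kind. Logarajah et al. (2026) exclude poor local minima of the weighted Gaussian MMD in one dimension.

The Lyapunov function in Section 7 is a mollified interaction energy in the sense of Li et al. (2023). Our analytic tools are classical: a commutator expansion as in Gårding's inequality, and the logarithmic bound for triangular truncation (Kwapień and Pełczyński, 1970).

## 3 Preliminaries and Notation

We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $t_+=\max(t,0)$. The closed ball of radius $r$ about $x$ is $B_r(x)$, and $B_r=B_r(0)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ the trace norm. The norm $\|f\|_{C^k}$ is the largest supremum norm of a derivative of $f$ of order at most $k$.

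**Assumption 3.1.** The probability density $\rho=e^{-V}$ is smooth and positive, and there are positive constants $c_0,C_0,C_\alpha$ with

$$
x\cdot\nabla V(x)\ge c_0|x|^2-C_0,\qquad |\partial^\alpha V(x)|\le C_\alpha\langle x\rangle^{|\alpha|}\quad(|\alpha|\ge1).
$$

This assumption is in force throughout. It covers all finite mixtures of nondegenerate Gaussians, as well as logistic regression with a Gaussian prior. It implies $c|x|^2-C\le V(x)\le C\langle x\rangle^2$.

Fix $a\in(0,1)$ and put

$$
h=J^{-a},\qquad R=(\log J)^2 .
$$

All estimates are for sufficiently large $J$. The threshold and the constants $c,C>0$ may depend on $d,V,a$ and on the fixed exponents in a statement. They never depend on $J$ or on the configuration $\boldsymbol X=(X_1,\dots,X_J)$. A quantity is *negligible*, written $O(J^{-\infty})$, if it is $O(J^{-n})$ for every $n$, uniformly in the configuration and in all spatial variables.

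We treat three flows together. For parameters $(\sigma,\theta)$, let

$$
\dot X_j=v(X_j),\qquad v=-\nabla\log G,\qquad G=\frac{\rho^{-\sigma}}J\sum_{j=1}^Jb_j\,\kappa^h(\,\cdot-X_j),\qquad b_j=\rho(X_j)^{-\theta}. \tag{3.1}
$$

| Flow | $\sigma$ | $\theta$ | $\beta=\sigma+\theta$ |
|---|---|---|---|
| plain | $1$ | $0$ | $1$ |
| tempered | $1/2$ | $0$ | $1/2$ |
| balanced | $1/4$ | $1/4$ | $1/2$ |

None of the flows depends on the normalizing constant. Their right-hand sides are smooth and grow at most linearly, so solutions exist for all times. The output density is

$$
\hat\rho=G\rho\Big/\int G\rho .
$$

The plain flow is (1.1), and its output is the ordinary KDE. We measure errors by $D_{\rm KL}(\hat\rho\|\rho)$ and by

$$
I(\hat\rho\|\rho)=\int|v|^2\hat\rho,\qquad e_k(\hat\rho)=\sup_{\|f\|_{C^k}\le1}\Big|\int f\hat\rho-\int f\rho\Big|.
$$

We need two Poincaré inequalities. There is $r_0$ such that, for $s\in\{1,2\}$, all $r\ge r_0$ and all smooth $H$,

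$$
\int_{B_r}|H-H_0|^s\rho\le C\int_{B_r}|\nabla H|^s\rho, \tag{3.2}
$$

where $H_0$ is the Lebesgue mean of $H$ over $B_{r_0}$. This is the Lyapunov argument of Bakry et al. (2008). We have $-\operatorname{div}(\rho x/\langle x\rangle)\ge\rho(1-C\mathbf 1_{B_{r_0}})$. Multiply by $|H-H_0|^s$, integrate by parts and drop the nonpositive boundary term. The ordinary Poincaré inequality on $B_{r_0}$, together with Cauchy–Schwarz when $s=2$, gives (3.2).

## 4 Equilibria and Their Linearization

**Definition 4.1.** A configuration is an *equilibrium* if $v(X_j)=0$ for all $j$. Particles may coincide. Let $A\in\mathbb R^{dJ\times dJ}$ be the Jacobian of (3.1) there. The equilibrium is *stable* if no eigenvalue of $A$ has positive real part.

**Proposition 4.2.** *For each flow, the initial configurations whose trajectory converges to an equilibrium that is not stable form a Lebesgue null set.*

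**Proof.** For a $C^1$ diffeomorphism, the points whose orbit converges to a fixed point with an eigenvalue of modulus greater than one form a null set. This holds even when the fixed points are not isolated (Lee et al., 2019). Apply it to the time-one map, whose derivative at an equilibrium is $e^A$. ∎

Put $t_{ij}=|X_i-X_j|^2/(2h^2)$ and $S_i=\sum_jb_ib_je^{-t_{ij}}$. The equilibrium equations are

$$
\sigma S_i\nabla V(X_i)=h^{-2}\sum_jb_ib_je^{-t_{ij}}(X_i-X_j). \tag{4.1}
$$

We will use the elementary inequality

$$
te^{-t}\le 2(\log J)e^{-t}+1/J\qquad(t\ge0). \tag{4.2}
$$

For $\theta=0$ we have $1\le S_i\le J$, and (4.2) gives

$$
\sum_jt_{ij}e^{-t_{ij}}\le3S_i\log J. \tag{4.3}
$$

**Proposition 4.3.** *At every equilibrium of any of the three flows, $X_j\in B_R$ and $c\le b_j\le J^C$ for all $j$.*

**Proof.** First let $\theta=0$. Put $\Phi(x)=xe^{\langle x\rangle}$ and $\omega_i=\langle X_i\rangle e^{\langle X_i\rangle}$. Then $|\Phi(X_i)-\Phi(X_j)|\le C(\omega_i+\omega_j)|X_i-X_j|$. Take the scalar product of (4.1) with $\Phi(X_i)$, sum over $i$ and symmetrize the right side. Dissipativity and (4.3) give

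$$
\sum_iS_i\,\omega_i\,(\langle X_i\rangle-R_1)\le0,\qquad R_1=C\log J.
$$

The negative terms have total size at most $J^2R_1^2e^{R_1}$. Hence $\langle X_i\rangle\le C\log J$ for every $i$.

Now let $\theta=1/4$ and use $\Phi(x)=x$. By (4.2) and $J^{-1}(\sum_i b_i)^2\le\sum_i b_i^2\le\sum_i S_i$,

$$
\sigma\sum_iS_i\,X_i\cdot\nabla V(X_i)=\sum_{i,j}b_ib_jt_{ij}e^{-t_{ij}}\le3\log J\sum_iS_i .
$$

Thus $\sum_iS_i(|X_i|^2-R_2^2)\le0$ with $R_2^2=C\log J$. If $|X_i|\le R_2$, then $b_j\le J^Ce^{C|X_i-X_j|^2}$ for all $j$, and so $S_i\le J^C$. It follows that $b_i^2\le S_i\le J^C$ whenever $|X_i|^2\ge R_2^2+1$. Therefore $V(X_i)\le C\log J$ for all $i$, which gives the upper bounds. The lower bound holds because $V$ is bounded below. ∎

The Jacobian splits into the response of each particle to the frozen field and the response of the field to the particles:

$$
A=D-M,\qquad D=\operatorname{diag}\big(\nabla v(X_1),\dots,\nabla v(X_J)\big).
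$$

The matrix $D$ is symmetric because $v$ is a gradient. The matrix $M$ need not be symmetric, but it has low numerical rank.

**Proposition 4.4.** *At every equilibrium, $\|D\|+\|M\|\le J^C$ and $M=M_0+M_1$, where*

$$
\operatorname{rank}M_0\le Ch^{-d}(\log J)^{3d},\qquad\|M_1\|=O(J^{-\infty}).
$$

*If $\theta=0$, then also $\|M\|_1\le Ch^{-d-2}(\log J)^{3d+1}$.*

**Proof.** Put $z_{ij}=(X_i-X_j)/h^2$. Differentiating $\nabla\log G$ with respect to $X_j$ and using (4.1) gives the blocks

$$
M_{ij}=\frac{b_ib_je^{-t_{ij}}}{S_i}\Big(h^{-2}I+\big(\sigma\nabla V(X_i)-z_{ij}\big)\big(z_{ij}+\theta\nabla V(X_j)\big)^{\!\top}\Big).
$$

By Proposition 4.3, these blocks and the blocks of $D$ are bounded by $CR^2h^{-4}$.

Periodize $e^{-|y|^2/2}$ with period $6R/h$ in each coordinate, and truncate its Fourier series at frequency $\log J$. On $B_{2R/h}$ the error is negligible, and at most $C(R\log J/h)^d$ terms remain. At $y=(X_i-X_j)/h$, each term is a function of $i$ times a function of $j$. The other factors in $M_{ij}$ are bounded by $J^C$ and consist of a bounded number of such products. This gives the decomposition.

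For $\theta=0$ we have $\|M_{ij}\|\le Ch^{-2}(1+t_{ij})e^{-t_{ij}}/S_i$. By (4.3), the row sums are at most $Ch^{-2}\log J$. For the column sums, tile $\mathbb R^d$ by cubes of side $h$. If $X_i$ lies in a cube containing $n$ particles, then $S_i\ge e^{-d/2}n$. Hence the sum of $1/S_i$ over each cube is bounded, and the column sums are at most $Ch^{-2}$. Schur's test gives $\|M\|\le Ch^{-2}\log J$. The trace-norm bound follows from the decomposition. ∎

For a non-normal matrix, stability does not imply $D\preceq\frac12(M+M^\top)$. The following substitute loses only a logarithm.

**Proposition 4.5.** *Let $\lambda_1,\dots,\lambda_{dJ}$ be the eigenvalues of $A$. Then*

$$
\sum_j(\operatorname{div}v(X_j))_+\le\sum_l(\operatorname{Re}\lambda_l)_++\big(1+2\lceil\log_2(dJ)\rceil\big)\|M\|_1 .
$$

**Proof.** In a suitable unitary basis, $A=\Lambda+T$ with $\Lambda$ diagonal and $T$ strictly upper triangular. Then $T$ is the strictly upper triangular part of $A-A^*=M^*-M$.

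Repeated bisection of the index set splits the upper triangle into $\lceil\log_2(dJ)\rceil$ levels. Each level is obtained by passing to a block diagonal and multiplying on the left and right by projections. Neither operation increases the trace norm. So $\|T\|_1\le2\lceil\log_2(dJ)\rceil\|M\|_1$.

Let $\Pi$ be the orthogonal projection onto the positive eigenspaces of $D$. The left side of the claim is at most

$$
\operatorname{tr}(\Pi D)=\operatorname{Re}\operatorname{tr}\big(\Pi(\Lambda+T+M)\big)\le\sum_l(\operatorname{Re}\lambda_l)_++\|T\|_1+\|M\|_1 .\qquad∎
$$

## 5 The Effects of Stability

This section and the next concern the plain flow (1.1). For any configuration, define the residual

$$
\mathcal R(\boldsymbol X)=\frac1J\sum_{j=1}^J\Big((\operatorname{div}v(X_j))_++h^{-1}|v(X_j)|\Big).
$$

It can be computed in $O(J^2)$ operations from $\nabla V$ and $\Delta V$ at the particles. Although it inspects only these $J$ points, it controls the error on all of $\mathbb R^d$.

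**Theorem 5.1.** *Let Assumption 3.1 hold, let $h=J^{-a}$, and let $\varepsilon,n>0$. There are $k$ and $C$ such that, for all large $J$ and all $X_1,\dots,X_J\in B_R$,*

$$
I(\hat\rho\|\rho)+D_{\rm KL}(\hat\rho\|\rho)\le C\big(J^\varepsilon\,\mathcal R(\boldsymbol X)+J^{-n}\big),\qquad e_k(\hat\rho)\le C\big(J^\varepsilon h\,\mathcal R(\boldsymbol X)+J^{-n}\big).
$$

**Proof.** See Appendix A.3. ∎

The integration error is *linear* in the residual. Applying Pinsker's inequality to the first bound would give only its square root, and hence no improvement over Monte Carlo below.

**Theorem 5.2.** *Let Assumption 3.1 hold, let $h=J^{-a}$, and let $\varepsilon>0$. There are $k$ and $C$ such that, for all large $J$, every stable equilibrium of (1.1) satisfies*

$$
I(\hat\rho\|\rho)+D_{\rm KL}(\hat\rho\|\rho)\le\frac{CJ^\varepsilon}{Jh^{d+2}},\qquad e_k(\hat\rho)\le\frac{CJ^\varepsilon}{Jh^{d+1}}. \tag{5.1}
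$$

*The same holds for every equilibrium with $\sum_l(\operatorname{Re}\lambda_l)_+\le h^{-d-2}$. For Lebesgue-almost every initial configuration, if the trajectory converges, then its limit satisfies (5.1).*

**Proof.** By Proposition 4.3, the particles lie in $B_R$. Propositions 4.4 and 4.5 give $\mathcal R(\boldsymbol X)\le CJ^{-1}h^{-d-2}(\log J)^{3d+2}$. Apply Theorem 5.1 with $\varepsilon/2$ and $n=1$. The last statement follows from Proposition 4.2. ∎

**Remark 5.3.** For large $J$, no stable equilibrium can miss a mode or give it the wrong mass, provided $a<1/(d+1)$. The constant in (3.2) grows with the barriers between modes. The theorem is therefore consistent with the trapping that Klebanov (2024, Section 7) observed for small ensembles.

## 6 Applications

### 6.1 Variational inference and outbedding

The first bound in (5.1) is a guarantee for variational inference: $\hat\rho$ is an explicit Gaussian mixture close to $\rho$ in Kullback–Leibler divergence. The second bound also controls the points themselves. This is what is needed for outbedding, the recovery of a distribution from its kernel mean embedding.

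Fix an integer $l\ge1/a$ and put

$$
T_h=\sum_{i<l}\frac{(-h^2\Delta/2)^i}{i!}.
$$

Let $\check\rho^h$ be the probability measure with $\check\rho^h*\kappa^h=\rho$ if there is one. For a finite Gaussian mixture it exists for all small $h$. Otherwise let $\check\rho^h$ be the signed density $T_h\rho$.

**Corollary 6.1.** *In the setting of Theorem 5.2, every stable equilibrium satisfies*

$$
\Big|\frac1J\sum_{j=1}^Jf(X_j)-\int f\,d\check\rho^h\Big|\le\frac{CJ^\varepsilon}{Jh^{d+1}}\,\|f\|_{C^{k+2l}}. \tag{6.1}
$$

**Proof.** The derivative of $\kappa^h*T_hf$ with respect to $h^2$ telescopes to $\kappa^h*\frac\Delta2(-h^2\Delta/2)^{l-1}f/(l-1)!$. Hence

$$
\|\kappa^h*T_hf-f\|_\infty\le Ch^{2l}\|f\|_{C^{2l}}\le CJ^{-2}\|f\|_{C^{2l}}.
$$

Up to this error, the two terms in (6.1) equal $\int(T_hf)\hat\rho$ and $\int(T_hf)\rho$. Apply (5.1) to $T_hf$. ∎

### 6.2 Optimality

**Proposition 6.2.** *For every $k$, all large $J$ and every configuration, the KDE satisfies*

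$$
D_{\rm KL}(\hat\rho\|\rho)\ge\frac{c}{J(\log J)^d},\qquad e_k(\hat\rho)\ge\frac c{J(\log J)^{d+k}} .
$$

**Proof.** Choose $x_0$ with $\rho(x_0)=1/J$ and put $r=1/\log J$. Since $|x_0|\le C\sqrt{\log J}$, we have $\rho\asymp1/J$ on $B_{4r}(x_0)$. We choose a bump function $0\le f\le1$ with $\|f\|_{C^k}\le Cr^{-k}$ and $\int f\rho\asymp r^d/J$.

If $B_{2r}(x_0)$ contains no particle, take $f$ supported in $B_r(x_0)$. Then $\int f\hat\rho$ is negligible. Otherwise take $f=1$ on $B_{3r}(x_0)$, supported in $B_{4r}(x_0)$. Then $\int f\hat\rho\ge1/(2J)$.

This proves the second bound. The first follows from

$$
D_{\rm KL}(\hat\rho\|\rho)\ge\int(\sqrt{\hat\rho}-\sqrt\rho)^2\ge\Big(\big(\textstyle\int f\hat\rho\big)^{1/2}-\big(\int f\rho\big)^{1/2}\Big)^2.\qquad∎
$$

**Remark 6.3.** Corollary 6.1 fails for fixed $h$. Let $d=1$ and $\rho=\mathcal N(0,s^2)$ with $s>h$. Then $\hat\rho/\rho$ is a multiple of a Gaussian location mixture with centers $X_j/(1-h^2/s^2)$. At an equilibrium these centers are $O(\log J)$, because the first half of the proof of Proposition 4.3 works for every $h$.

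A Gaussian location mixture with fixed variance and centers in $[-r,r]$, $r\ge1$, has $O(r^2)$ critical points (Polyanskiy and Wu, 2020, proofs of Theorems 1 and 3). The particles therefore occupy $O(\log^2J)$ positions and miss a subinterval of $[0,1]$ of length $c/\log^2J$. Testing with a bump on that interval shows that the worst-case error in (6.1) decays no faster than a power of $1/\log J$.

## 7 Tempering and a Convergent Flow

The obstruction in Proposition 6.2 comes from the region where $\rho\approx1/J$. The tempered and balanced flows spread the particles according to $\rho^{1/2}$, which moves the sparse region out to $\rho\approx1/J^2$. To benefit from this we need a quantitative form of stability.

**Theorem 7.1.** *Let Assumption 3.1 hold, let $h=J^{-a}$ with $a<1/(2d+1)$, and let $\varepsilon,K>0$. There are $k$ and $C$ such that the following holds for all large $J$ and every equilibrium with*

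$$
\sup_{t\ge0}\|e^{tA}\|\le J^K. \tag{7.1}
$$

1. *For all three flows, $\|\hat\rho-\rho\|_{L^1}\le CJ^\varepsilon(Jh^{2d+1})^{-1}$.*
2. *For the tempered and balanced flows, $e_k(\hat\rho)\le CJ^\varepsilon(Jh^{2d+1})^{-2}$.*

**Proof.** See Appendix A.4. ∎

For the balanced flow, neither convergence nor (7.1) has to be assumed.

**Theorem 7.2.** *Let Assumption 3.1 hold with $V$ real-analytic, and let $h=J^{-a}$ with $a<1/(2d+1)$. Every trajectory of the balanced flow converges to an equilibrium. For every $\varepsilon>0$ there are $k$ and $C$ such that, for all large $J$ and Lebesgue-almost every initial configuration, the limit satisfies*

$$
\|\hat\rho-\rho\|_{L^1}\le CJ^{-1+(2d+1)a+\varepsilon},\qquad e_k(\hat\rho)\le CJ^{-2+(4d+2)a+\varepsilon}.
$$

**Proof.** Let $\mathcal E(\boldsymbol X)=\sum_{i,j}b_ib_je^{-t_{ij}}$. Because $\sigma=\theta$, the flow can be written as

$$
\dot X_i=-\frac1{2S_i}\nabla_{X_i}\mathcal E .
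$$

Thus $\mathcal E$ does not increase. Since $\mathcal E\ge\sum_i\rho(X_i)^{-1/2}$, each trajectory is bounded. Along it, $\frac d{dt}\mathcal E\le-c'|\nabla\mathcal E|\,|\dot{\boldsymbol X}|$ for some $c'>0$, and $\frac d{dt}\mathcal E=0$ only if $\dot{\boldsymbol X}=0$. For analytic $\mathcal E$, a bounded curve with these two properties converges. This is Łojasiewicz's theorem in the form of Absil et al. (2005, Theorem 2.2). The limit is an equilibrium, and by Proposition 4.2 it is stable for almost every initial configuration.

At an equilibrium, $A=-W\nabla^2\mathcal E$ with $W=\operatorname{diag}((2S_i)^{-1}I)$. Hence $W^{-1/2}AW^{1/2}$ is symmetric, and stability makes it negative semidefinite. So $\|e^{tA}\|\le(\max_iS_i/\min_iS_i)^{1/2}$, which is at most $J^C$ by Proposition 4.3. Theorem 7.1 applies. ∎

**Remark 7.3.** These bounds yield a cubature rule. With $\xi\sim\mathcal N(0,I)$,

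$$
\int f\hat\rho=\frac{\sum_jb_j\,\mathbb E\big[(f\rho^{1-\sigma})(X_j+h\xi)\big]}{\sum_jb_j\,\mathbb E\big[\rho^{1-\sigma}(X_j+h\xi)\big]} .
$$

The denominator is comparable to $J$, as shown in Appendix A.4. Replace each expectation by a fixed Gauss–Hermite rule exact up to degree $k-1$. By Taylor's theorem, the quotient changes by at most $Ch^k\max_jb_j\,\|f\|_{C^k}$, which is $O(J^{-2})\|f\|_{C^k}$ for large $k$. The resulting rule has $O(J)$ nodes and positive weights, and it needs no normalizing constant.

## 8 Conclusion and Outlook

For Gaussian kernels with a slowly shrinking bandwidth, stability forces KDE points to approximate a smooth dissipative target at nearly the best possible rate. For analytic targets, reweighting and tempering make the flow convergent and double the limiting exponent.

Several questions remain. We have no criterion for convergence of the plain flow, and no bound on the time either flow needs to settle. Our constants are not explicit in the dimension, and the smoothness $k$ required of the integrand grows as $a$ and $\varepsilon$ decrease. Finally, the experiments of Klebanov (2024) use a fixed bandwidth and integrands from the kernel's own RKHS. Neither Theorem 5.2 nor Remark 6.3 decides the rate in that setting.

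## A Proofs

Fix $\gamma>0$ with $\gamma\le a/4$ and $(4d+3)\gamma\le\varepsilon$, and put $L=J^\gamma$. Then $hR\le L^{-3}$ for large $J$.

In Sections A.1 and A.2, lengths are measured in units of $h$. Let $\kappa$ be the standard Gaussian density and $\varphi$ the density of $\mathcal N(0,I/2)$, so that $\kappa=\varphi*\varphi$. Put

$$
\eta(y)=e^{-\langle y/L\rangle},\qquad\|F\|_\eta^2=\int|F|^2\eta,\qquad\|F\|_{1/\eta}^2=\int|F|^2/\eta .
$$

Call $\psi$ *admissible* if $|\partial^\alpha\psi|\le C_\alpha L^{-|\alpha|}\eta$ for all $\alpha$. The weight $\eta$ is admissible and satisfies $\eta(y)\le e^{|y-z|}\eta(z)$. Let $\chi$ be a smooth radial cutoff that equals one on $B_2$ and is supported in $B_3$.

### A.1 A commutator estimate

**Lemma A.1.** *Let $u$ be a signed Radon measure with $\sup_y|u|(B_1(y))\le C$. Let $U$ be $u$ or one of its first partial derivatives, and let $\psi$ be admissible. Then*

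$$
\|\varphi*(\psi U)-\psi\,(\varphi*U)\|_{1/\eta}\le L^{-1/2}\|\varphi*U\|_\eta+O(J^{-\infty}).
$$

**Proof.** Fix $n\ge2$. For each $z$, expand $\psi(y)$ about $z$ to degree $n-1$. The remainder and its $y$-gradient are bounded by $C_nL^{-n}\eta(z)\langle y-z\rangle^ne^{|y-z|}$. Therefore

$$
\varphi*(\psi U)(z)=\sum_{|\alpha|<n}\frac{\partial^\alpha\psi(z)}{\alpha!}\,(\varphi_\alpha*U)(z)+O(L^{-n}\eta(z)),\qquad\varphi_\alpha(y)=(-y)^\alpha\varphi(y).
$$

Each $\varphi_\alpha$ is a linear combination of derivatives of $\varphi$ of order at most $|\alpha|$.

Put $Q=\sqrt\eta\,(\varphi*U)$. A derivative of $\varphi*U$, multiplied by $\sqrt\eta$, is a combination of derivatives of $Q$ with bounded coefficients. The left side of the claim is thus at most

$$
C_nL^{-1}\|Q\|_{H^n}+C_nL^{-n+d/2}.
$$

All derivatives of $\varphi*U$ are bounded, so $\|Q\|_{H^l}\le C_lL^{d/2}$ for every $l$. Splitting the Fourier integral at $\langle\xi\rangle=L^{1/(4n)}$ gives

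$$
\|Q\|_{H^n}\le L^{1/4}\|Q\|_{L^2}+L^{-l/(4n)}\|Q\|_{H^{n+l}}\qquad\text{for every }l.
$$

For large $J$ we have $C_nL^{-3/4}\le L^{-1/2}$. Since $l$ and $n$ are arbitrary, the claim follows. ∎

### A.2 The local energy inequality

Fix a smooth function $\vartheta$ supported in $B_1$, with integral one and vanishing moments of orders $1,\dots,k-1$.

Let $\mu$ be a probability measure, and let $p$ be a smooth function with

$$
|p-1|\le C/L,\qquad|\partial^\alpha p|\le C_\alpha L^{-2-|\alpha|}\quad(|\alpha|\ge1). \tag{A.1}
$$

The function $p$ will be a local model of the target. Define

$$
q=\kappa*\mu,\qquad w=-p\nabla(q/p),\qquad m=\int\eta\,d\mu,\qquad Y=\int\vartheta(y)\,\big(\nabla(q/p)\big)(Ly)\,dy .
$$

Since $w=q\nabla\log p-\nabla q$, both $w$ and $\nabla w$ are bounded. The inequality $\eta(y)\le e^{|y-z|}\eta(z)$, together with $|\nabla q(0)|^2/q(0)\le\int|y|^2\kappa\,d\mu$, gives

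$$
\sup(\eta q)+|Y|+\frac{|w(0)|^2}{q(0)}\le Cm. \tag{A.2}
$$

**Lemma A.2.** *There is a number $E\ge0$ such that the following hold up to negligible additive errors:*

$$
E^2\le C\int\eta\,\big((\operatorname{div}w)_++|w|\big)\,d\mu, \tag{A.3}
$$

$$
\sup\sqrt\eta\,\big(|w|+|\nabla w|\big)\le CE, \tag{A.4}
$$

$$
m\,\frac{|w(0)|^2}{q(0)}\le CL^{2d+2}E^2, \tag{A.5}
$$

$$
m\,|Y|\le CLE^2+C\int\eta|w|\,d\mu. \tag{A.6}
$$

**Proof.** *Step 1: deconvolution.* Let $\check p$ be the convolution of $p$ with the Schwartz function whose Fourier transform is $\chi(\xi)e^{|\xi|^2/2}$. Then $\check p$ and $\kappa*\check p$ also satisfy (A.1).

The function $\kappa*\check p$ is the convolution of $p$ with a Schwartz function that has integral one and whose higher moments all vanish. By Taylor's theorem, $\kappa*\check p-p$ and each of its derivatives are negligible. Replacing $p$ by $\kappa*\check p$ changes $w$ by $q$ times a negligible smooth field, and changes the quantities in the lemma negligibly. We may therefore assume $p=\kappa*\check p$.

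*Step 2: the fluctuation.* Put

$$
u=\mu-c_\mu\check p,\qquad F=\varphi*u,\qquad g=\kappa*u=\varphi*F,\qquad E=\|\nabla F\|_\eta ,
$$

where the constant $c_\mu$ is chosen so that $\int F\eta=0$. Since $\varphi*\eta\asymp\eta$, we have $c_\mu\asymp L^{-d}m$. In particular, Lemma A.1 applies to $u$, and $E\le CL^{d/2}$. The log-concave weight $e^{-\langle y\rangle}$ satisfies a Poincaré inequality (Bakry et al., 2008). After scaling, it gives

$$
\|F\|_\eta\le CLE. \tag{A.7}
$$

Write $s=\nabla\log p$ and $\check s=\nabla\log\check p$. The components of $L^3\eta s$ and $L^3\eta\check s$ are admissible, and so is $L^6\eta\,s\cdot\check s$. From $q=c_\mu p+g$ we obtain

$$
w=sg-\nabla g .
$$

Cauchy–Schwarz in the convolution $g=\varphi*F$ gives

$$
\sqrt\eta\,|g|\le CLE,\qquad \sqrt\eta\,(|\nabla g|+|\nabla^2g|)\le CE .
$$

These bounds imply (A.4).

*Step 3: positivity.* The function $\operatorname{div}(\eta w)+\eta\,\check s\cdot w$ equals $\check p^{-1}\operatorname{div}(\check p\,\eta w)$. Its integral against $\check p$ vanishes, so its integrals against $\mu$ and $u$ agree. Writing $(\cdot,\cdot)$ for the distributional pairing,

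$$
\int\big(\operatorname{div}(\eta w)+\eta\,\check s\cdot w\big)\,d\mu=\big(\eta(\nabla g-sg),\ \nabla u-\check su\big). \tag{A.8}
$$

Each term on the right has the form

$$
\big(\psi\,(\varphi*H),U\big)=\int H\cdot\varphi*(\psi U),
$$

where $H$ is $F$ or some $\partial_iF$, and $U$ is $u$ or some $\partial_iu$. By Lemma A.1, for admissible $\psi$,

$$
\Big|\big(\psi\,(\varphi*H),U\big)-\int\psi\,H\,(\varphi*U)\Big|\le L^{-1/2}\|H\|_\eta\|\varphi*U\|_\eta+O(J^{-\infty}). \tag{A.9}
$$

Up to negligible errors, the principal term $(\eta\nabla g,\nabla u)$ is therefore at least $(1-L^{-1/2})E^2$. By (A.7) and (A.9), the other three terms are bounded by

$$
C\big(L^{-3}\|F\|_\eta E+L^{-6}\|F\|_\eta^2\big)\le CL^{-2}E^2 .
$$

So (A.8) is at least $E^2/2-O(J^{-\infty})$. Its left side is at most $C\int\eta((\operatorname{div}w)_++|w|)\,d\mu$. This proves (A.3).

*Step 4: the Fisher density.* If $|g(0)|\le c_\mu p(0)/2$, then $q(0)\ge cL^{-d}m$, and (A.5) follows from (A.4). Otherwise $c_\mu\le CLE$, so $m\le CL^{d+1}E$, and (A.5) follows from (A.2).

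*Step 5: the quadratic gain.* The function $\psi(y)=\vartheta(y/L)/(p(y)\check p(y))$ is admissible, and $\int\psi w\,\check p\,dy=-L^dY$. Since $c_\mu\check p=\mu-u$,

$$
-c_\mu L^dY=\int\psi w\,d\mu-\int\psi\,(sg-\nabla g)\,du .
$$

The first integral is bounded by $C\int\eta|w|\,d\mu$. By (A.9) and (A.7), the second is bounded by $C(L^{-3}\|F\|_\eta+E)\|F\|_\eta\le CLE^2$, up to a negligible error. As $c_\mu L^d\asymp m$, this proves (A.6). ∎

### A.3 From local to global estimates

Consider any of the three flows and a configuration with $X_j\in B_R$ and $c\le b_j\le J^C$. Put $Z=\sum_jb_j$. For $x\in B_{3R}$, apply Lemma A.2 to

$$
\mu_x=\frac1Z\sum_jb_j\,\delta_{(X_j-x)/h},\qquad p_x(y)=\exp\Big(-\sigma\chi(y/L^2)\big(V(x+hy)-V(x)\big)\Big).
$$

On $B_{3L^2}$, the difference $V(x+hy)-V(x)$ is $O(hRL^2)=O(1/L)$. Its derivatives of order $l\ge1$ are $O((hR)^l)=O(L^{-3l})$. Hence $p_x$ satisfies (A.1), uniformly in $x$. We mark the resulting local quantities with a subscript $x$.

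Define

$$
\zeta(x)=\frac JZ\,h^d\rho(x)^\sigma,\qquad\tilde G(x)=\int\vartheta(y)\,G(x+hLy)\,dy .
$$

For $|y|\le2L^2$ we have $(q_x/p_x)(y)=\zeta(x)G(x+hy)$ and $w_x(y)=h\,q_x(y)\,v(x+hy)$. In particular,

$$
q_x(0)=\zeta G,\qquad w_x(0)=-\zeta h\nabla G,\qquad Y_x=\zeta h\nabla\tilde G, \tag{A.10}
$$

with the right sides evaluated at $x$. The region $|y|>L^2$ contributes negligibly to the integrals in (A.3) and (A.6), because $\eta\le e^{-L}$ there.

**Lemma A.3.** *For every $n$ there is $k$ such that every $f$ with $\|f\|_{C^k}\le2$ and $\int f\rho=0$ satisfies*

$$
\Big|\int fG\rho\Big|\le C\int_{B_{2R}}\rho\,|\nabla\tilde G|+CJ^{-n}.
$$

**Proof.** The function $G\rho$ is bounded by $CZ/J$ times a probability mixture of kernels $\kappa^h$ centered in $B_R$. A change of variables gives

$$
\int f\rho\,\tilde G=\int G(x)\int\vartheta(y)\,(f\rho)(x-hLy)\,dy\,dx .
$$

On $B_{hL}(x)$, the derivatives of $f\rho$ of order $k$ are bounded by $C\langle x\rangle^ke^{ChL\langle x\rangle}\rho(x)$. The vanishing moments of $\vartheta$ therefore give

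$$
\Big|\int f\rho\,(\tilde G-G)\Big|\le C\frac ZJ(hLR)^k\le C\frac ZJL^{-2k}.
$$

This is at most $CJ^{-n}$ for large $k$.

The integrals of $\rho|\tilde G|$ and of $\rho$ outside $B_{2R}$ are negligible. Since $\int f\rho=0$, so is $\int_{B_{2R}}f\rho$. The mean $\tilde G_0$ of $\tilde G$ over $B_{r_0}$ is $O(Z/J)$. Thus

$$
\int f\rho\,\tilde G=\int_{B_{2R}}f\rho\,(\tilde G-\tilde G_0)+O(J^{-\infty}),
$$

and (3.2) with $s=1$ completes the proof. ∎

**Proof of Theorem 5.1.** Here $Z=J$, $\zeta=h^d\rho$ and $\hat\rho=G\rho$. Put

$$
\tau(x)=\frac{h^2}J\sum_{j:\,|X_j-x|\le hL^2}\Big((\operatorname{div}v(X_j))_++h^{-1}|v(X_j)|\Big).
$$

Then $\int\tau\le Ch^{d+2}L^{2d}\mathcal R$.

With $v_x=w_x/q_x$ we have

$$
\operatorname{div}w_x=q_x\big(\operatorname{div}v_x+v_x\cdot\nabla\log p_x-|v_x|^2\big)\le q_x\big(\operatorname{div}v_x+|v_x|\big).
$$

Recall that $v_x(y)=hv(x+hy)$ on $B_{2L^2}$, and that $\eta q_x\le Cm_x$ by (A.2). The integral in (A.3) is therefore at most $Cm_x\tau(x)+O(J^{-\infty})$. By (A.5) and (A.6), up to negligible errors,

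$$
m_x\frac{|w_x(0)|^2}{q_x(0)}\le CL^{2d+2}m_x\tau(x),\qquad m_x|Y_x|\le CL\,m_x\tau(x).
$$

We can cancel $m_x$ however small it is. Indeed, if $mP\le mP'+\nu$ and $P\le Cm$ with $P',\nu\ge0$, then

$$
P\le P'+\min(\nu/m,\,Cm)\le P'+\sqrt{C\nu}.
$$

The bound $P\le Cm$ is supplied by (A.2). This is why the sparsely populated tails need no separate treatment. Using (A.10), we obtain on $B_{2R}$

$$
h^{d+2}\,\hat\rho|v|^2\le CL^{2d+2}\tau+O(J^{-\infty}),\qquad h^{d+1}\rho|\nabla\tilde G|\le CL\,\tau+O(J^{-\infty}). \tag{A.11}
$$

Integrate the second inequality and apply Lemma A.3 to $f-\int f\rho$. This gives

$$
e_k(\hat\rho)\le CL^{2d+1}h\mathcal R+CJ^{-n}.
$$

For the Fisher information, Cauchy–Schwarz gives

$$
\hat\rho(x)|v(x)|^2\le\frac2J\sum_j\big(|\nabla V(x)|^2+h^{-4}|x-X_j|^2\big)\kappa^h(x-X_j).
$$

The integral of the right side outside $B_{2R}$ is negligible. Integrating the first inequality in (A.11) thus yields

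$$
I(\hat\rho\|\rho)\le CL^{4d+2}\mathcal R+O(J^{-\infty}).
$$

Finally, $\int G\rho=1$, so (3.2) with $s=2$ gives

$$
\int(\sqrt G-1)^2\rho\le2\operatorname{Var}_\rho(\sqrt G)\le C\,I(\hat\rho\|\rho).
$$

We have $D_{\rm KL}(\hat\rho\|\rho)=\int(G\log G-G+1)\rho$, and the region outside $B_{2R}$ contributes negligibly. Inside $B_{2R}$ we use $\log G\le CR^2$ and

$$
G\log G-G+1\le C\big(1+(\log G)_+\big)(\sqrt G-1)^2 .
$$

Hence $D_{\rm KL}(\hat\rho\|\rho)\le CR^2I(\hat\rho\|\rho)+O(J^{-\infty})$. Since $R^2L^{4d+2}\le J^\varepsilon$ for large $J$, the theorem follows. ∎

### A.4 Equilibria with bounded amplification

Under (7.1), only a few particles can sit where the field expands appreciably.

**Lemma A.4.** *Assume (7.1) and fix $n$. For large $J$, at most $N=h^{-d}(\log J)^{3d+4}$ particles satisfy $\operatorname{div}v(X_j)>dJ^{-n}$.*

**Proof.** Each such particle contributes an eigenvalue of $D$ larger than $J^{-n}$. Since $\|D\|\le J^C$, these eigenvalues are covered by $O(\log J)$ intervals $[\lambda,2\lambda]$ with $\lambda\ge J^{-n}$. Put $l_0=\lceil\log^2J\rceil$. By Proposition 4.4, it suffices to show that each interval contains at most $l_0\operatorname{rank}M_0$ eigenvalues.

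Suppose one contains more. Its spectral subspace then contains a unit vector $\xi$ with $M_0D^l\xi=0$ for $0\le l<l_0$. Define $t$ by $e^{\lambda t}=3J^K$. For $0\le t'\le t$,

$$
|Me^{t'D}\xi|\le\|M_0\|\sum_{l\ge l_0}\frac{(2\lambda t)^l}{l!}+\|M_1\|e^{2\lambda t}\le\|M_0\|e^{2e\lambda t-l_0}+\|M_1\|e^{2\lambda t}=O(J^{-\infty}).
$$

Because $D=A+M$, Duhamel's formula gives

$$
e^{tD}\xi=e^{tA}\xi+\int_0^te^{(t-t')A}Me^{t'D}\xi\,dt' .
$$

The left side has norm at least $3J^K$. Since $t\le CJ^n\log J$, the right side has norm at most $J^K+O(J^{-\infty})$. This is a contradiction. ∎

**Proof of Theorem 7.1.** By Proposition 4.3, the setup of Section A.3 applies. Choose $n$ with $J^{-n}\le Z^{-2}$ for all equilibria, and put

$$
\delta=\frac N{Jh^{d+1}}=\frac{(\log J)^{3d+4}}{Jh^{2d+1}} .
$$

The condition on $a$ ensures $R^d\delta\to0$.

Fix $x\in B_{3R}$. At the atoms of $\mu_x$ in $B_{L^2}$ we have $w_x=0$ and $\operatorname{div}w_x=h^2q_x\operatorname{div}v(X_j)$. Those atoms that are exceptional in the sense of Lemma A.4 have total mass at most $CN\rho(x)^{-\theta}/Z$. In (A.3), bound their contribution using (A.4). The remaining atoms contribute at most $CJ^{-n}$. We get $E_x^2\le CE_xN\rho(x)^{-\theta}/Z+CJ^{-n}$, and hence

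$$
E_x\le CN\rho(x)^{-\theta}/Z. \tag{A.12}
$$

The right side is at least $J^{-C}$, so it absorbs all negligible errors below.

*Proof of 1.* By (A.4), (A.10) and (A.12),

$$
\rho^\beta|\nabla G|\le C\delta\qquad\text{on }B_{3R}. \tag{A.13}
$$

Outside a fixed ball, the radial derivative of $V$ is at least one. Integrating (A.13) along rays therefore gives

$$
\rho^\beta|G-G(0)|\le C\delta\qquad\text{on }B_{3R}. \tag{A.14}
$$

Moreover, since $hR\to0$,

$$
\int_{B_{2R}}G\rho^\beta=\frac1J\sum_j\int_{B_{2R}}\kappa^h(x-X_j)\Big(\frac{\rho(x)}{\rho(X_j)}\Big)^\theta dx=1+o(1).
$$

Together with (A.14), this shows $G(0)\asymp1$. Since $\rho\le C\rho^\beta$ and the tails are negligible, (A.14) also gives $\int|G-G(0)|\rho\le CR^d\delta$. Thus $\int G\rho\asymp1$ and $\|\hat\rho-\rho\|_{L^1}\le CR^d\delta$.

*Proof of 2.* Now $\beta=1/2$. By (A.2) and (A.10), $m_x\ge c\,\zeta G$. The last integral in (A.6) is negligible at an equilibrium. Combining (A.6), (A.10) and (A.12) gives $\zeta^2hG|\nabla\tilde G|\le CLN^2\rho^{-2\theta}/Z^2$, that is,

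$$
\rho\,G\,|\nabla\tilde G|\le\frac{CLN^2}{J^2h^{2d+1}}=CLh\,\delta^2\le C\delta^2\qquad\text{on }B_{2R}.
$$

Where $G\ge G(0)/2$, this gives $\rho|\nabla\tilde G|\le C\delta^2$.

Where $G<G(0)/2$, (A.14) gives $\rho^{1/2}\le C\delta$. The density $\rho$ varies by a bounded factor on $B_{hL}(x)$, so (A.13) gives $\rho^{1/2}|\nabla\tilde G|\le C\delta$. Again $\rho|\nabla\tilde G|\le C\delta^2$.

Hence $\int_{B_{2R}}\rho|\nabla\tilde G|\le CR^d\delta^2$. Apply Lemma A.3 with exponent $2$ to $f-\int f\rho$, and divide by $\int G\rho\asymp1$. This yields $e_k(\hat\rho)\le CR^d\delta^2$. ∎

## References

Absil, P.-A., Mahony, R. and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 531–547.

Agazzi, A., Bruno, G., Pasqualotto, F. and Rigollet, P. (2026). Quantitative diffusive limits for singular nonlocal transport. arXiv:2609.11837.

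Bakry, D., Barthe, F., Cattiaux, P. and Guillin, A. (2008). A simple proof of the Poincaré inequality for a large class of probability measures including the log-concave case. *Electron. Commun. Probab.* 13, 60–66.

Balasubramanian, K. (2026). Finite-particle convergence rates for conservative and non-conservative drifting models. arXiv:2605.22795.

Banerjee, S., Balasubramanian, K. and Ghosal, P. (2025). Improved finite-particle convergence rates for Stein variational gradient descent. *ICLR*. arXiv:2409.08469.

Chen, Z., Karvonen, T., Kanagawa, H., Briol, F.-X. and Oates, C. J. (2025). Stationary MMD points. arXiv:2505.20754.

Degond, P. and Mustieles, F.-J. (1990). A deterministic approximation of diffusion equations using particles. *SIAM J. Sci. Stat. Comput.* 11, 293–310.

Deng, M., Li, H., Li, T., Du, Y. and He, K. (2026). Generative modeling via drifting. arXiv:2602.04770.

Huix, T., Korba, A., Durmus, A. and Moulines, E. (2024). Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. *ICML*.

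Klebanov, I. (2024). Deterministic Fokker–Planck transport: with applications to sampling, variational inference, kernel mean embeddings & sequential Monte Carlo. arXiv:2410.18993.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 43–68.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I. and Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 311–337.

Li, L., Liu, Q., Korba, A., Yurochkin, M. and Solomon, J. (2023). Sampling with mollified interaction energy descent. *ICLR*.

Liu, C., Zhuo, J., Cheng, P., Zhang, R., Zhu, J. and Carin, L. (2019). Understanding and accelerating particle-based variational inference. *ICML*.

Logarajah, T. J., Knoblauch, J. and Sharrock, L. (2026). On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.

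Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Stéphanovitch, A. and Aamari, E. (2026). Convergence rates for generative drifting flows: fixed-scale obstructions and multihead acceleration. arXiv:2609.15193.

Xu, L., Korba, A. and Slepčev, D. (2022). Accurate quantization of measures via interacting particle-based optimization. *ICML*.
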